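# Nonuniform Learning Without a Penalty

Claude

*Autonomous unpublished manuscript*

A nonuniformly learnable concept class is an increasing union of classes of finite VC-dimension, and the learner is not told which of them contains the target. In terms of the dimension, this ignorance is shown to cost nothing. After $l$ examples, a single learner has expected error at most $d/(l+1)$ on every class of dimension $d$ in the union, which is the bound for a learner who is told the class. Increasing $d$ by one gives a guarantee that can be read off the sample and holds for every target. It remains valid when the classes are chosen in an arbitrary way after the unlabeled sample has been seen, and it is exact for every $l$. A learner that must decide when to stop needs only $(1+o(1))d/\varepsilon$ examples, and the constant 1 is optimal. The main tool is a Kraft-type inequality for the edges of the cube.

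## 1. Introduction

Benedek and Itai [3] proved that a concept class is nonuniformly learnable exactly when it is the union of a chain $C_1\subseteq C_2\subseteq\cdots$ of classes of finite VC-dimension. They also proved that the learner can then decide by itself when to stop. Their learner guesses a level of the chain from the sample size, and their stopping rule tests successive hypotheses on additional examples. Both steps use examples that a learner who knew the level would not need. We ask how many of these are necessary: what is it worth to be told which $C_i$ contains the target?

The order of magnitude is not the issue, since an optimal uniform learner [1, 8] combined with validation loses only a constant factor. We therefore compare with a sharp bound. On a known class of dimension $d$, the one-inclusion algorithm of Haussler, Littlestone, and Warmuth [10] has expected error at most $d/(l+1)$. Li, Long, and Srinivasan [11] showed that the constant cannot be lowered.

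Let $d(c)$ be the dimension of the first $C_i$ that contains $c$. Our first result is that one learner satisfies
$$\mathbf E[\text{error}]\le \frac{d(c)}{l+1}$$
for all targets, distributions, and sample sizes.

The learner cannot evaluate this bound, because it does not know $d(c)$. It does know $d(S)$, the dimension of the first class consistent with its sample $S$. Our second result is a learner with
$$\mathbf E\left[\frac{\text{error}}{d(S)+1}\right]\le\frac{1-2^{-l-1}}{l+1}$$
for every target, inside the class or not. The right-hand side is best possible for every $l$. Moreover, the chain need not be fixed in advance. It may depend on the unlabeled sample, and the chains belonging to different samples need not be related at all.

From this we obtain a learner that stops by itself, without a test sample, after at most $(1+o(1))d(c)/\varepsilon$ examples. Here $o(1)$ refers to $d(c)\to\infty$ with $\log(1/\delta)=o(d(c))$. We show that even a learner who is told the level can need $(1-o(1))d(c)/\varepsilon$ examples.

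Our hypotheses need not belong to the concept class. This departure from [3] is necessary, since learners confined to the class can lose a factor $\log(1/\varepsilon)$ even in the uniform case [4]. We do not consider computation time.

Stopping rules were studied independently by Linial, Mansour, and Rivest [12]. Sample-dependent chains were studied by Shawe-Taylor *et al.* [14] under a "probable smoothness" condition, and sample-dependent classes by Foster *et al.* [6] under a stability condition. Those papers bound the error of the fitted hypothesis itself. We construct a different predictor and need no such condition. Alon *et al.* [2] treat data-dependent assumptions through partial concept classes, with logarithmic losses. Vadhan [16] showed that the ability to tell true labels from random ones implies learnability, with polynomial losses.

Three ideas are borrowed. The reduction of prediction to orienting a graph is from [10]. Counting edges by means of a monomial basis was used by Pabbaraju [13], building on [9], to bound the density of a single class. The passage from leave-one-out bounds to confidence bounds is due to Aden-Ali *et al.* [1]. To our knowledge, the two inequalities of Theorem 1 and their consequences are new.

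## 2. Definitions

Let $X$ be a Borel set of reals; up to isomorphism this covers every standard Borel space. A *sample* is a finite sequence of pairs in $X\times\{0,1\}$. A *hypothesis* is a function $h\colon X\to[0,1]$, where $h(x)$ is the probability of predicting 1. A *learner* maps samples to hypotheses. It is *deterministic* if its hypotheses take only the values 0 and 1.

For a distribution $P$ on $X\times\{0,1\}$ put
$$\operatorname{er}(h)=\mathbf E_{(x,y)\sim P}\,|h(x)-y|.$$
A target $c\subseteq X$ and a distribution $D$ on $X$ define such a $P$. If $h$ is a set, then $\operatorname{er}(h)=D(h\oplus c)$. Random samples consist of independent draws from $P$.

We write $\dim$ for VC-dimension, also for subsets of the cube $\{0,1\}^m$. A *hierarchy* is a chain $C_1\subseteq C_2\subseteq\cdots$ of concept classes of finite dimension. Its union is denoted $C$. Define
$$d(c)=\min\{\dim(C_i):c\in C_i\},\qquad d(S)=\min\{d(c):c\in C\text{ is consistent with }S\},$$
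where $\min\emptyset=\infty$. The class $\{c:d(c)\le k\}$ is an increasing union of classes of dimension at most $k$, so it has dimension at most $k$.

**Definition.** A function $\kappa\colon\{0,1\}^m\to\{0,1,\dots,\infty\}$ is *admissible* if $\dim\{v:\kappa(v)\le k\}\le k$ for every $k$. A *complexity measure* is a function $\kappa$ on samples, invariant under reordering, that is an admissible function of the labels whenever the points are fixed.

The definition imposes no relation between samples with different points.

**Example 1.** For any hierarchy, $d(S)$ is a complexity measure.

**Example 2.** Let any order-invariant procedure examine the unlabeled points and produce real features $\phi_1,\phi_2,\dots$. Let $\kappa(S)$ be the least $k$ such that the labels are given by a set $\{x:\sum_{i\le k}a_i\phi_i(x)>0\}$. Then $\kappa$ is a complexity measure, however unstable the procedure is.

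**Example 3.** Let $s$ be any order-invariant real score on samples, such as the training loss reached by some algorithm. Let $r(S)$ be the number of labelings of the points of $S$ whose score is at most $s(S)$, and put $\kappa(S)=\lfloor\log_2r(S)\rfloor$. Fewer than $2^{k+1}$ labelings have $\kappa\le k$, so $\kappa$ is a complexity measure.

We assume that $d$ and $\kappa$ are universally measurable functions of the sample, which is automatic for countable $X$. Our predictions depend only on the labels, the order of the points, and finitely many values of these functions. Hence they are measurable too. We put $1/\infty=0$.

## 3. Previous Results

We need two known facts, whose short proofs we include. For $A\subseteq\{1,\dots,m\}$ write $v^A=\prod_{i\in A}v_i$.

**Lemma 1** (see [15]). *If $V\subseteq\{0,1\}^m$ and $\dim(V)\le k$, then every real function on $V$ is the restriction of a polynomial of degree at most $k$.*

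*Proof.* The monomials $v^A$ span all functions on $V$. If $|A|>k$, some pattern $u$ on $A$ does not occur in $V$. Then $\prod_{i\in A}(v_i+u_i-1)$ vanishes on $V$, which expresses $v^A$ by monomials of lower degree. ∎

**Lemma 2** (cf. [7]). *Give the edges of a finite graph weights $w_e\ge0$ and the vertices budgets $b_v\ge0$. Suppose that $\sum_{e\subseteq U}w_e\le\sum_{v\in U}b_v$ for every vertex set $U$. Then there are numbers $p(e,v)\ge0$, for $v\in e$, such that*
$$\sum_{v\in e}p(e,v)=1\ \text{ for every } e,\qquad \sum_{e\ni v}w_e\,p(e,v)\le b_v\ \text{ for every } v.$$
*If all weights are 1 and all budgets are integers, then $p$ can be taken $\{0,1\}$-valued.*

*Proof.* Join a source to each $e$ with capacity $w_e$, each $e$ to its endpoints with infinite capacity, and each $v$ to a sink with capacity $b_v$. Consider a finite cut, and let $U$ be the set of graph vertices on its source side. Its capacity is at least
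$$\sum_{v\in U}b_v+\sum_{e\not\subseteq U}w_e\ge\sum_ew_e.$$
So some flow saturates every arc leaving the source. Let $p(e,v)$ be the fraction of the flow through $e$ that goes to $v$, splitting edges of weight zero arbitrarily. Integer capacities give an integer flow. ∎

## 4. Two Inequalities for the Cube

An *edge in direction $i$* is a pair $e=\{e^0,e^1\}\subseteq\{0,1\}^m$ whose members differ only in coordinate $i$, where they equal 0 and 1 respectively. We identify $e$ with the common pattern of its endpoints on the other $m-1$ coordinates. Thus a set of edges in one direction has a VC-dimension.

**Theorem 1.** *Let $U\subseteq\{0,1\}^m$ be nonempty.*

1. *If $d$ is an admissible function on the vertices, then $U$ contains at most $\sum_{v\in U}d(v)$ edges.*

2. *If $\kappa$ is a function on the edges that is admissible in each direction separately, then*
$$\sum_{e\subseteq U}\frac1{\kappa(e)+1}\le|U|-1.$$

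The density bound of [10] is the case of part 1 in which $d$ equals $\dim(U)$ on $U$ and $\infty$ elsewhere.

For the proof, go through the sets $A\subseteq\{1,\dots,m\}$ in order of nondecreasing size. Keep $A$ if the restriction of $v^A$ to $U$ is not in the span of the monomials already kept. Let $\mathcal B$ be the resulting family. Then $|\mathcal B|=|U|$ and $\emptyset\in\mathcal B$. For every $k$, the monomials $v^A$ with $A\in\mathcal B$ and $|A|\le k$ span the restrictions to $U$ of all polynomials of degree at most $k$.

**Lemma 3.** *Let $E$ be a set of edges in direction $i$, all contained in $U$, with $\dim(E)\le k$. Then*
$$|E|\le|\{A\in\mathcal B: i\in A,\ |A|\le k+1\}|.$$

*Proof.* Define $\partial\colon\mathbb R^U\to\mathbb R^E$ by $(\partial g)(e)=g(e^1)-g(e^0)$. By Lemma 1, every $\varphi\in\mathbb R^E$ is given by a polynomial $q$ of degree at most $k$ in the variables other than $v_i$. The polynomial $v_iq$ has degree at most $k+1$, and $\partial(v_iq)=\varphi$.

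Hence the vectors $\partial v^A$ with $A\in\mathcal B$ and $|A|\le k+1$ span $\mathbb R^E$. Those with $i\notin A$ are zero. ∎

*Proof of Theorem 1.* For part 1, apply Lemma 3 with $k=m$ and sum over the directions. This shows that $U$ contains at most $\sum_{A\in\mathcal B}|A|$ edges.

By Lemma 1, polynomials of degree at most $k$ give all functions on $\{v\in U:d(v)\le k\}$. So $\mathcal B$ has at least as many members of size at most $k$ as this set has elements. Since $|\mathcal B|=|U|$,
$$|\{A\in\mathcal B:|A|>k\}|\le|\{v\in U:d(v)>k\}|.$$
Summing over $k\ge0$ gives $\sum_{A\in\mathcal B}|A|\le\sum_{v\in U}d(v)$.

For part 2, let $\alpha_k=1/((k+1)(k+2))$, so that $\sum_{k\ge j}\alpha_k=1/(j+1)$. Apply Lemma 3 to the edges $e\subseteq U$ in direction $i$ with $\kappa(e)\le k$. Multiply by $\alpha_k$ and sum over $k$. The result is
$$\sum_{e\subseteq U\text{ in direction }i}\frac1{\kappa(e)+1}\le\sum_{A\in\mathcal B,\ i\in A}\frac1{|A|}.$$
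When we sum over $i$, each of the $|U|-1$ nonempty members of $\mathcal B$ contributes exactly 1. ∎

## 5. The Expected Error

**Theorem 2.** *Every hierarchy has a deterministic learner $f$ such that, for every $c\in C$, every $D$, and every sample size $l$,*
$$\mathbf E\operatorname{er}(f(S))\le\frac{d(c)}{l+1}.$$

*Proof.* Let $T\subseteq X$ be finite, listed in increasing order. Regard each $v\in\{0,1\}^T$ as a sample. Then $d$ is admissible on this cube. Consider the subgraph induced by $V_T=\{v:d(v)<\infty\}$, with unit weights and budgets $d(v)$. Theorem 1(1) and Lemma 2 give a $\{0,1\}$-valued solution $p_T$. We take the lexicographically first one.

Given $S$ and a point $x$, predict as follows. If $x$ occurs in $S$, repeat its label. Otherwise let $T$ consist of $x$ and the points of $S$. The two ways of labeling $x$ form an edge $e$ of $\{0,1\}^T$.

- If exactly one endpoint of $e$ lies in $V_T$, predict according to that endpoint.
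- If both do, predict according to the endpoint $v$ with $p_T(e,v)=0$.

On samples inconsistent with $C$, predict 0.

Take any $l+1$ points labeled by $c$. Let $T$ be the set of these points and $v$ its labeling. Predict each point from the other $l$. A mistake can occur only at a point that appears once, and only if the edge $e$ at $v$ in that direction has $p_T(e,v)=1$. So there are at most $d(v)\le d(c)$ mistakes.

For independent random points, each of the $l+1$ predictions is wrong with probability $\mathbf E\operatorname{er}(f(S))$. ∎

*Remark 1.* The absence of a penalty refers to the bound in terms of dimension. On a particular class an informed learner can do better by a constant factor. For example, let $C_1=\{\emptyset\}$ and $C_2=\{\emptyset,\{x\}\}$. A learner that never errs on $C_1$ must predict 0 at an unseen $x$. Its worst expected error on $C_2$ is then twice that of an informed learner who tosses a coin there.

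We turn to the bound that depends on the sample.

**Theorem 3.** *Every complexity measure $\kappa$ has a learner $f$ such that, for every distribution $P$ on $X\times\{0,1\}$ and every sample size $l\ge0$,*
$$\mathbf E\left[\frac{\operatorname{er}(f(S))}{\kappa(S)+1}\right]\le\frac{1-2^{-l-1}}{l+1}.$$
*For no $l$ can the right-hand side be decreased.*

*Proof.* Let $m=l+1$ and $\mathbf x\in X^m$. An edge $e$ of $\{0,1\}^m$ in direction $i$ labels all the points of $\mathbf x$ except the $i$th. Let $\kappa(e)$ be the complexity of this sample. This function is admissible in each direction.

Take $w_e=1/(\kappa(e)+1)$ and $b_v=1-2^{-m}$. Since $|U|-1\le(1-2^{-m})|U|$, Theorem 1(2) shows that Lemma 2 applies. Its solutions form a nonempty compact convex set. Let $p_{\mathbf x}$ be the solution of least Euclidean norm. It is unique, so permuting the points of $\mathbf x$ permutes $p_{\mathbf x}$ in the same way.

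Given a sample $S$ of size $l$ and a point $x$, let $\mathbf x$ be the points of $S$ followed by $x$. Let $e$ be the edge in the last direction given by the labels of $S$. Define
$$f(S)(x)=p_{\mathbf x}(e,e^0).$$
Then $f$ is invariant under reordering of $S$. Also $|f(S)(x)-y|=p_{\mathbf x}(e,e^y)$ for both values of $y$.

Let $Z=(\langle x_i,y_i\rangle)_{i\le m}$ be any sample, and let $Z_{-i}$ omit its $i$th example. The budget constraint at the vertex $(y_1,\dots,y_m)$ reads
$$\sum_{i=1}^m\frac{|f(Z_{-i})(x_i)-y_i|}{\kappa(Z_{-i})+1}\le1-2^{-m}.\tag{1}$$
For random $Z$, each term has the expectation that appears in the theorem. This proves the bound.

For optimality, let $\kappa(S)$ be the number of positive labels. Let the labels be fair coins independent of the points. Every hypothesis has error $1/2$, so for every learner the expectation equals
$$\frac12\sum_{k=0}^l\binom lk\frac{2^{-l}}{k+1}=\frac{1-2^{-l-1}}{l+1}.\qquad∎$$

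*Remark 2.* Noise is not essential for optimality. Let $C_k$ consist of the sets of at most $k$ points. Let $D$ be uniform on $N$ points, and let the target be a uniformly random subset of them. As $N\to\infty$, the $l+1$ points are distinct with probability tending to 1. When they are distinct, the labels are fair coins and $d(S)$ is the number of positive labels. So the same value is approached with $\kappa=d$ and targets in $C$.

**Corollary 1.** *For the learner of Theorem 3 and every $k$, the probability that $\kappa(S)\le k$ and the next prediction is wrong is less than $(k+1)/(l+1)$.*

## 6. Confidence and Stopping

Let $S_t$ denote the first $t$ examples of $S$, and put $\kappa^*(S)=\max_{t\le |S|}\kappa(S_t)$. For a hierarchy, $d^*(S)=d(S)$. Define
$$B(k,u)=k+1+6(k+1)^{2/3}u^{1/3}+27u.$$
The next lemma uses the two martingales of [1]. We apply them to a short final stretch of the sample, which preserves the leading constant.

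**Lemma 4.** *For every complexity measure $\kappa$, integer $k\ge0$, and $u>0$, there is a learner $g$ such that, for every $P$ and every sample size $l\ge1$,*
$$\Pr\bigl(\kappa^*(S)\le k\ \text{ and }\ \operatorname{er}(g(S))\ge B(k,u)/l\bigr)\le e^{-u}.$$

*Proof.* Let
$$\gamma=\min\{1/3,\ (u/(k+1))^{1/3}\},\qquad w=\lceil\gamma l\rceil.$$
Let $f$ be the learner of Theorem 3, and let $g(S)$ be the average of $f(S_t)$ over $l-w\le t<l$. For these $t$, let $I_t$ be the indicator of $\kappa(S_t)\le k$, and put
$$Y_t=I_t\,|f(S_t)(x_{t+1})-y_{t+1}|,\qquad R_t=I_t\operatorname{er}(f(S_t)).$$
Write $Y=\sum Y_t$ and $R=\sum R_t$.

Let $\lambda=\ln(1+\gamma)$ and $\beta=\gamma/(1+\gamma)$. By convexity, $e^{\lambda z}\le1+\gamma z$ and $e^{-\lambda z}\le1-\beta z$ for $0\le z\le1$.

Since $\mathbf E[Y_t\mid S_t]=R_t$, we have $\mathbf E[e^{\beta R_t-\lambda Y_t}\mid S_t]\le1$. Successive conditioning gives
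$$\mathbf E\,e^{\beta R-\lambda Y}\le1.\tag{2}$$

Next let $\mathcal G_t$ be the $\sigma$-algebra of events invariant under permutations of the first $t$ examples. For $s>t$, the variable $Y_s$ is $\mathcal G_{t+1}$-measurable. Averaging over permutations and using (1) gives $\mathbf E[Y_t\mid\mathcal G_{t+1}]\le(k+1)/(t+1)$. Integrate out the $Y_t$ in increasing order of $t$. Since $t+1\ge(1-\gamma)l$, we obtain
$$\mathbf E\,e^{\lambda Y}\le e^{\gamma\mu},\qquad\text{where }\ \mu=\frac{w(k+1)}{(1-\gamma)l}.\tag{3}$$

By (2), (3), and the Cauchy–Schwarz inequality, $\mathbf E\,e^{\beta R/2}\le e^{\gamma\mu/2}$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$R<(1+\gamma)\mu+\frac{2(1+\gamma)u}{\gamma}.$$
If also $\kappa^*(S)\le k$, then $\operatorname{er}(g(S))=R/w$. Using $w\ge\gamma l$ and $\gamma\le1/3$, we conclude that
$$l\cdot\operatorname{er}(g(S))<(1+3\gamma)(k+1)+\frac{3u}{\gamma^2}\le B(k,u).\qquad∎$$

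Given $0<\delta<1$, put $u_k=\ln((k+1)(k+2)/\delta)$ and $B_k=B(k,u_k)$. The sequence $B_k$ is increasing, and $B_k=O(k+1+\log(1/\delta))$. If $\log(1/\delta)=o(k)$, then $B_k=(1+o(1))k$.

**Theorem 4.** *Let $\kappa$ be a complexity measure and let $0<\varepsilon,\delta<1$.*

1. *There is a learner whose error, for every $P$ and $l\ge1$, is less than $B_{\kappa^*(S)}/l$ with probability at least $1-\delta$. (Here $B_\infty=\infty$.)*

2. *There is an algorithm such that, for every $P$, the probability that it stops with a hypothesis of error at least $\varepsilon$ is at most $\delta$. If $\kappa=d$ comes from a hierarchy and the target $c$ lies in $C$, the algorithm always stops, after at most $\lceil B_{d(c)}/\varepsilon\rceil$ examples.*

*Proof.* Let $g_k$ be the learner of Lemma 4 for $k$ and $u_k$. Note that $\sum_ke^{-u_k}=\delta$. For part 1, return $g_{\kappa^*(S)}(S)$, or any hypothesis if $\kappa^*(S)=\infty$.

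For part 2, perform the following steps for $k=0,1,2,\dots$:

1. Extend the current sample $S$ to $\lceil B_k/\varepsilon\rceil$ examples.
2. If $\kappa^*(S)\le k$, return $g_k(S)$.

By Lemma 4, the probability of stopping in round $k$ with error at least $\varepsilon$ is at most $e^{-u_k}$. If $\kappa=d$ and $c\in C$, then every sample satisfies $\kappa^*(S)\le d(c)$. So the algorithm stops by round $d(c)$. ∎

*Remark 3.* These hypotheses are randomized. Rounding at $1/2$ turns them into sets and at most doubles the error. For comparison, the stopping algorithm of [3] uses $O(n\log n)$ examples, where $n$ is of order $(d(c)\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$.

Theorem 3 involves only the complexity of the whole sample, whereas Theorem 4 also involves its prefixes. This is not an artifact of the proof. With $\kappa(S)$ in place of $\kappa^*(S)$, no learner has an exponential tail bound.

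**Theorem 5.** *For every $l\ge2$ there are a finite $X$ and a complexity measure $\kappa$ such that every learner has a target and a distribution for which*
$$\Pr\bigl(\kappa(S)=0\ \text{ and }\ \operatorname{er}(f(S))\ge1/8\bigr)\ge\frac1{28\,l}.$$

*Proof.* We use secret sharing. Let $I=\mathbb Z_{2l}\times\{1,\dots,l^2\}$. Call an $l$-element set $E\subseteq I$ *special* if the first coordinates of its members sum to 0.

Choose independent fair bits $y(z)$ for $z\in I$. Independently for each special $E$ and each $z\in E$, choose bits $(\sigma_{E,z,u})_{u\in E}$ uniformly, subject to their sum modulo 2 being $y(z)$. Call these bits *shares* of $y(z)$.

Let $x_u$ consist of the index $u$ and all the shares of the form $\sigma_{E,z,u}$. Let $X$ be the finite set of all possible such objects. The distribution is uniform on $\{x_u:u\in I\}$, and the target labels $x_u$ by $y(u)$.

Put $\kappa(S)=0$ if $S$ has size $l$, its indices form a special set $E$, and each label equals the sum of its shares for $E$. Put $\kappa(S)=\infty$ otherwise. For fixed points at most one labeling has finite complexity, so $\kappa$ is a complexity measure. It does not depend on the random choices.

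In a random sample, the first coordinates sum to 0 with probability $1/(2l)$. Independently, the second coordinates are distinct with probability at least $1/2$. Thus $\Pr(\kappa(S)=0)\ge1/(4l)$.

Condition on the indices of the sample, and suppose they form a special set $E$. At least half of all $z\in I$ have a first coordinate that does not occur in $E$. For such $z$, the only special subset of $E\cup\{z\}$ is $E$. So every special set containing $z$ has a member outside $E\cup\{z\}$. Consequently the shares of $y(z)$ visible in $S$ and $x_z$ are uniform, and $(S,x_z)$ is independent of $y(z)$. The expected loss at $x_z$ is therefore $1/2$.

It follows that the expected error, given $\kappa(S)=0$, is at least $1/4$. Since the error is at most 1, it is at least $1/8$ with conditional probability at least $1/7$. This proves the bound on average over the random choices, and hence for one of them. ∎

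Finally we show that the leading constant in Theorem 4 is optimal, even for a learner who knows the level. The construction follows the idea of the lower bound on expected error in [11].

**Theorem 6.** *There is a hierarchy with $\dim(C_d)=d$ that has the following property. For every $0<\eta<1$ there is a $K$ such that, whenever $d\ge K$ and $l\ge Kd$, every learner has a target in $C_d$ and a distribution for which*
$$\Pr\bigl(\operatorname{er}(f(S))\ge(1-\eta)d/l\bigr)\ge1-\eta.$$

*Proof.* Take countably many disjoint copies of the tree of finite sequences of positive integers. Let $X$ be the set of their nodes other than the roots. A concept of $C_d$ is a union of $d$ finite, possibly empty, paths, one descending from the root of each of the first $d$ trees. No two nodes of one tree are shattered, and it follows that $\dim(C_d)=d$.

Choose positive integers $a$ and $L$ with $\sum_{r=1}^Le^{-r/a}>(1-\eta/4)a$. Then choose an integer $b$ with $3L^2/\sqrt b\le\eta^2a/4$. Let $N=al$.

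If $K$ is large, there is a set of $N$ points that contains, from each of the first $d$ trees, all nodes of depth at most $L$ with entries at most $b$. Let $D$ be uniform on this set. Choose the target by taking, independently in each of these trees, a uniformly random path of length $L$ with entries at most $b$.

Call a node *exposed* if it is a positive example or an ancestor of one. Let $G_j$ be the number of unexposed nodes on the $j$th path, and let $G=\sum_jG_j$.

*Many nodes of the target are unexposed.* Fix the target. For $1\le r,r'\le L$ and $j\ne j'$,
$$\Pr(G_j\ge r)=\Bigl(1-\frac rN\Bigr)^l,\qquad\Pr(G_j\ge r,\ G_{j'}\ge r')=\Bigl(1-\frac{r+r'}N\Bigr)^l.$$
Thus the $G_j$ have nonpositive covariances, and $\operatorname{Var}G\le dL^2$. For large $K$ we also have $\mathbf EG\ge(1-\eta/4)ad$. By Chebyshev's inequality, for large $K$,
$$\Pr\bigl(G<(1-\eta/2)ad\bigr)\le\eta/2.\tag{4}$$

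*The learner cannot locate them.* Let $h=f(S)$. Let $H$ be the sum of $h$ over all unexposed points in the support of $D$, and let $H'$ be its sum over the unexposed points of the target. Then
$$N\operatorname{er}(h)\ge(G-H')+(H-H').$$
Since $H'\le dL$, the right-hand side is at least $G$ when $H\ge2dL$. Put $Q=H'$ if $H<2dL$, and $Q=0$ otherwise. In both cases $N\operatorname{er}(h)\ge G-Q$.

Fix the unlabeled sample. For a node or root $v$ of one of the finite $b$-ary trees, let $\theta(v)$ be the fraction of continuations from $v$ to depth $L$ that contain no sample point strictly below $v$. Let $v_j$ be the deepest exposed node in tree $j$, or the root if there is none.

The probability that $v_j=v$ is at most $\theta(v)$ times the probability that the path passes through $v$. Nodes of depth $L$ have $\theta=1$. Summing over the other $L$ depths gives
$$\Pr\bigl(\theta(v_j)<b^{-1/2}\bigr)\le Lb^{-1/2}.$$

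Given the labels as well, the $j$th path is uniform among the continuations from $v_j$ that avoid the sample. If $\theta(v_j)\ge b^{-1/2}$, each unexposed node of that tree therefore lies on the path with probability at most $b^{-1}/\theta(v_j)\le b^{-1/2}$.

Trees of this kind contribute at most $2dL\,b^{-1/2}$ to $\mathbf EQ$. The remaining trees contribute at most $dL\cdot Lb^{-1/2}$. So $\mathbf EQ\le\eta^2ad/4$, and Markov's inequality gives $\Pr(Q>\eta ad/2)\le\eta/2$.

Together with (4), this shows that $N\operatorname{er}(h)\ge(1-\eta)ad$ with probability at least $1-\eta$. The same then holds for some fixed target. ∎

Fix $\delta$ and take $\eta<1-\delta$. For large $d$ and small $\varepsilon$, Theorem 6 shows that $\lfloor(1-\eta)d/\varepsilon\rfloor$ examples do not suffice to learn $C_d$, even when $d$ is known. By Theorem 4, $(1+\eta)d/\varepsilon$ examples suffice for a learner that does not know $d$ and must stop by itself.

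## 7. More Than Two Labels

Let the labels come from a finite set $\Lambda$. A hypothesis now assigns a distribution on $\Lambda$ to each point, and its error is the probability of a wrong prediction.

A nonempty subset of $\Lambda^A$ is a *pseudo-cube* if, for each of its members and each $i\in A$, it has another member that differs from the first exactly at $i$. The *DS-dimension* [5] of $V\subseteq\Lambda^m$ is the largest $|A|$ such that the projection of $V$ to $A$ contains a pseudo-cube. Define hierarchies and complexity measures using this dimension.

**Theorem 7.** *The upper bounds of Theorems 2, 3, and 4 hold unchanged for every finite $\Lambda$.*

*Proof.* Replace the monomials by the indicators of the sets $\{v:v|_A=u\}$, and give such an indicator degree $|A|$.

Lemma 1 remains true (cf. [9]). Otherwise some nonzero signed measure on $V$ has zero marginal on every set of at most $k$ coordinates. Take a minimal $A$ on which its marginal is nonzero, so that $|A|>k$. This marginal sums to zero along every coordinate line. Its support is therefore a pseudo-cube, a contradiction.

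Replace the edges by coordinate lines, and count a line $e$ in $U$ with multiplicity $(|e\cap U|-1)^+$. In Lemma 3, let $\partial$ restrict a function to each $e\cap U$ and reduce it modulo constants. The target space has dimension $\sum_{e\in E}(|e\cap U|-1)^+$. It is spanned by the images of the products $q\cdot\mathbf 1[v_i=y]$, where $q$ has degree at most $k$ in the other coordinates. Basis functions with $i\notin A$ again map to zero. So Lemma 3 and Theorem 1 hold with these multiplicities.

In Lemma 2, a line $e$ stands for its nonempty intersection with the vertex set. Give the arc from the source to $e$ capacity $w_e(|e|-1)$, and each arc from $e$ to one of its vertices capacity $w_e$. A cut with vertex set $U$ on the source side has capacity at least
$$\sum_{v\in U}b_v+\sum_ew_e\bigl(|e|-1-(|e\cap U|-1)^+\bigr).$$
So the arcs leaving the source can again be saturated. We get numbers $p(e,v)\in[0,1]$ with $\sum_{v\in e}p(e,v)=|e|-1$, integral when the weights are 1 and the budgets are integers.

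The learner predicts according to $v$ with probability $1-p(e,v)$. Its loss when the true labeling is $v$ is $p(e,v)$, as before. The remaining steps do not involve the number of labels. ∎

## 8. Conclusions

In terms of dimension, a learner loses nothing by not knowing which class of a hierarchy contains the target. For one additional dimension it obtains a guarantee in terms of the observed sample, even if the hierarchy was fitted to the sample points. Deciding when to stop affects only lower-order terms.

Two questions remain open. We do not know whether the term $(k+1)^{2/3}u^{1/3}$ in Lemma 4 can be reduced to the order of $\sqrt{(k+1)u}$. Nor do we know whether one learner can satisfy Theorems 2 and 3 at the same time.
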